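# A Regret Staircase for Federated Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how reliably a resilient offline approximation algorithm can be converted into a combinatorial bandit learner. Fourati, Alouini and Aggarwal (2024) start from an $(\alpha-\epsilon)$-approximation with $\tilde O(\psi/\epsilon^\beta)$ queries and noise sensitivity $\delta$. They give each of $m$ agents an expected $\alpha$-regret of $\tilde O(T\rho)$, where $\rho=(\psi\delta^2/(mT))^{1/(3+\beta)}$. We prove that, for every $\alpha<1$, no learner can guarantee this rate with any constant probability. The best regret that can be guaranteed with probability $q\in(\frac1{K+1},\frac1K)$ is
$$\tilde\Theta\Big(T\rho^{\,1-(4+\beta)^{-K}}\Big).$$
The optimal exponent is therefore a step function of the confidence level, with infinitely many steps. For $\beta=0$, the rates are $T^{3/4},T^{11/16},T^{43/64},\dots$, and the best probability of attaining $\tilde O(T^{2/3})$ is $(1+o(1))\log 4/\log\log T$. We also find the optimal trade-off between expected and high-probability regret. For $\beta=0$, every learner with expected regret $\tilde O(T^{2/3})$ suffers $\tilde\Omega(T^{7/9})$ with probability $0.99$ on some instance. The lower bounds allow unlimited communication and computation, and for $\alpha>1-1/e$ they use monotone submodular rewards.

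## 1 Introduction

In a combinatorial multi-armed bandit with *bandit feedback*, an agent repeatedly selects a set of arms and sees one noisy reward for the whole set. Finding the best set is usually intractable. The agent is therefore compared with a fraction $\alpha$ of the optimum, and its cumulative shortfall is called the $\alpha$-regret. In the federated version, $m$ agents face the same problem and pool their observations through a server.

Fourati et al. (2024) gave a general reduction for this setting, called C-MA-MAB. It runs an offline algorithm on empirical means and commits all agents to the output. The offline algorithm only needs to be *resilient*, meaning that its guarantee degrades linearly with the error of its oracle. The resulting regret bound holds in expectation.

For ordinary regret, Markov's inequality turns such a bound into one that holds with probability $0.99$, at the cost of a constant factor. This argument fails for $\alpha$-regret, which can be negative. Rare runs that exceed the benchmark can offset many runs that fall short of it. A federation commits only once, so we ask how far the guarantee can be strengthened from the mean to the outcome of a single run.

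The natural remedy is to repeat the offline algorithm and keep its best output. This worsens the exponent of $T$, and we show that the loss is unavoidable at every confidence level above $1/2$. Below $1/2$, a different method does polynomially better. It continues to explore, and pays for the exploration with the improvements that it finds. The optimal exponent drops again below $1/3$, again below $1/4$, and so on. The rate of Fourati et al. is the limit of these steps as the confidence tends to zero.

**Contributions:** We give matching upper and lower bounds, up to logarithmic factors, at every fixed confidence level that is not the reciprocal of an integer (Corollary 6.3). They match jointly in $T$, $m$, $\psi$ and $\delta$. We determine, including the leading constant, the largest probability with which the rate of Fourati et al. can be guaranteed (Corollary 6.4). Finally, we characterize which pairs of expected and high-probability bounds a single learner can attain (Theorems 5.5 and 6.2).

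| Guarantee | General rate | $\beta=0$ | $\beta=2$ |
|---|---|---|---|
| In expectation (Fourati et al., 2024) | $T\rho$ | $m^{-1/3}T^{2/3}$ | $m^{-1/5}T^{4/5}$ |
| With probability in $(1/2,1)$ | $T\rho^{1-(4+\beta)^{-1}}$ | $m^{-1/4}T^{3/4}$ | $m^{-1/6}T^{5/6}$ |
| With probability in $(1/3,1/2)$ | $T\rho^{1-(4+\beta)^{-2}}$ | $m^{-5/16}T^{11/16}$ | $m^{-7/36}T^{29/36}$ |
| With probability in $(1/4,1/3)$ | $T\rho^{1-(4+\beta)^{-3}}$ | $m^{-21/64}T^{43/64}$ | $m^{-43/216}T^{173/216}$ |
| With probability $0.99$, while keeping the first row | $T\rho^{(2+\beta)/(3+\beta)}$ | $m^{-2/9}T^{7/9}$ | $m^{-4/25}T^{21/25}$ |

*Table 1: The $\alpha$-regret per agent that resilience guarantees, without logarithmic factors. The last two columns also omit $\psi$ and $\delta$. The first row is the earlier upper bound. For each other row we prove both an upper and a lower bound.*

## 2 Problem Statement

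Let $\Omega$ be a set of $n$ base arms and let $\mathbb S\subseteq2^\Omega$ be the family of actions. At each step $t\le T$, each agent $i\le m$ plays an action $S_{i,t}\in\mathbb S$. Every play of $S$ returns an independent sample from a fixed distribution on $[0,1]$ with mean $f(S)$.

Write $\mathrm{OPT}=\max_{S\in\mathbb S}f(S)$ and fix $\alpha\in(0,1)$. The $\alpha$-regret of agent $i$ is the random variable
$$R_i=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-f(S_{i,t})\big).$$
Fourati et al. use realized rewards in this sum. The two versions have the same expectation, and by Azuma's inequality they differ by $\tilde O(\sqrt T)$ with high probability.

We measure the federation as a whole, since a single prescribed agent could let the others explore on its behalf. Our upper bounds control $R_{\max}=\max_iR_i$. Our lower bounds already hold for $R_{\rm avg}=\frac1m\sum_iR_i$.

Logarithms are natural unless a base is shown. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $\alpha$ and on the complexity exponent $\beta$ defined in Section 4.

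## 3 Related Work

Table 1 compares our results with the closest earlier one. To our knowledge, the regret quantiles attainable from resilience have not been studied before.

**Offline-to-Online Frameworks:** Kakade et al. (2009) studied $\alpha$-regret for linear problems. Nie et al. (2023) obtained expected regret $\tilde O(T^{2/3})$ from any robust offline algorithm. Fourati et al. (2024) extended this to several agents and to accuracy-dependent query complexity. Aggarwal (2026) applied their reduction to matroids. That work makes explicit that queries must be playable, answers cached, and query budgets deterministic, and we adopt these conventions. Quinn and Aggarwal (2026) improve the expected regret for many specific problems through a structural condition that they call a feasible linearization. We assume resilience alone.

**Regret Distributions:** Fan and Glynn (2021) and Simchi-Levi et al. (2023) study the conflict between the mean and the tail of ordinary regret. That regret is nonnegative, so the conflict concerns events of vanishing probability. Ours appears at constant probability.

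**Lower Bounds:** Tajdini et al. (2024) prove a $T^{2/3}$ lower bound on expected regret against a greedy benchmark. Like them, we use small sets that are informative but costly to play. We hide a valuable set inside a submodular function in the manner of Nemhauser and Wolsey (1978). Encoding a good action in the rewards of poor actions is a standard device in structured bandits (Amin et al., 2011; Brukhim et al., 2025). The proof of Theorem 6.2 follows the pattern of lower bounds for adaptation, in which an easy instance limits exploration (Hadiji, 2019; Zhu and Nowak, 2020). The new ingredient is a nested family of instances, all solved by one resilient algorithm, whose acceptable amounts of exploration are pairwise disjoint.

## 4 Combinatorial Multi-Agent Framework

We recall resilience and then describe the learner.

### 4.1 Offline Resilient Approximation

**Definition 4.1** (after Fourati et al., 2024). Let $\beta\ge0$, $\gamma\in\{0,1\}$ and $\psi,\delta\ge1$. A randomized algorithm $\mathcal A$ is *$(\alpha,\beta,\gamma,\psi,\delta)$-resilient for $f$* if the following holds for all $\epsilon\in(0,1/e]$ and $\xi\ge0$. Given any fixed oracle $\bar f$ with $|\bar f-f|\le\xi$ on $\mathbb S$, the algorithm $\mathcal A(\epsilon)$ queries at most $N(\epsilon)=\psi\epsilon^{-\beta}\log^\gamma(1/\epsilon)$ actions and returns $\Theta\in\mathbb S$ with
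$$\mathbb E f(\Theta)\ge(\alpha-\epsilon)\mathrm{OPT}-\delta\xi .$$

**Definition 4.2.** Fix $m$, $T$ and the five resilience parameters. A level $R$ is *achievable with confidence $q$* if, for every $\mathbb S$ and $\mathcal A$, some learner satisfies $\mathbb P(R_{\max}\le R)\ge q$ whenever $\mathcal A$ is resilient for the mean reward. We write $R^\star_q$ for the infimum of these levels.

Throughout, we use
$$H=mT,\qquad L=\log(3H),\qquad\rho=\Big(\frac{\psi\delta^2}{H}\Big)^{\frac1{3+\beta}},\qquad\rho_K=\rho^{\,1-(4+\beta)^{-K}}.$$
We assume $\rho\le1/5$, since otherwise $T\rho$ is already linear in $T$. Note that $1/H\le\rho^3$. For the upper bounds we also assume the horizon condition of Fourati et al.,
$$T\ge\psi\,m^{(1+\beta)/2}/\delta^{1+\beta},\qquad\text{or equivalently}\qquad m\rho^2\le\delta^2. \tag{1}$$

### 4.2 Offline-to-Online Framework with Random Stopping

A *trial at accuracy* $u\in[\rho,1/e]$ runs $\mathcal A(u)$ with fresh randomness. Each new query is answered with the average of $r(u)=\lceil2L\delta^2/u^2\rceil$ fresh plays. A query repeated within the trial receives its stored answer. The output $\Theta$ is then played $r(u)$ more times. If these plays have average $\hat y$, the *score* of the trial is $Y=\max\{\hat y-u,0\}$.

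> **Algorithm 1.** Input: $T$, $m$, $\mathcal A$, and an integer $K\ge1$.
>
> 1. For $j\le K+1$, set $u_j=\rho^{\,1-(4+\beta)^{j-1-K}}$ and $w_j=u_j/u_1$. For $j\le K$, set $s_j=\lceil64L^2w_{j+1}/w_j^2\rceil$. Set $t_0=\lceil400KL^4T\rho_K\rceil$ and $\tau=t_0/T$.
> 2. The server draws $\hat\jmath$ uniformly from $\{1,\dots,K\}$.
> 3. **Exploration.** For blocks $b=1,2,\dots$ of $t_0$ steps each, while time remains:
>    - For every $j\le K$, run $s_j$ trials at accuracy $u_j$. Play arbitrarily in unused steps.
>    - Let $V_b$ be the highest score so far, and let $G_b=V_b-V_1$.
>    - Stop if $\hat\jmath=1$. Otherwise, stop if $b\ge w_{\hat\jmath}$ and $4\tau b\le G_b\le8\tau b$.
> 4. **Exploitation.** All agents play the output with the highest score for the remaining time.

The stopping test asks whether the improvement $G_b$ is comparable to the fraction $\tau b$ of the horizon spent so far. This can happen at several time scales, and $\hat\jmath$ is a guess at the last of them. Guessing a scale uniformly is the classify-and-randomly-select idea from competitive analysis (Awerbuch et al., 1994). For $K=1$, the algorithm reduces to the standard method of repeating and validating.

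**Remark 4.3.** The analysis charges every exploration step in full. The upper bounds therefore also hold under partial participation, where the server uses only $m$ agents from a larger population in each round.

## 5 Theoretical Analysis

We bound the cost of the trials, then the probability of a good event, and then the regret. Condition (1) is assumed in this section. The proofs are in Appendices A to C.

### 5.1 Time and Communication Analysis

**Lemma 5.1.** The agents can complete $s$ independent trials at accuracy $u$ using at most $N(u)+1$ communication rounds and at most
$$6L^2sT\rho^{3+\beta}u^{-2-\beta}+2L\rho T$$
steps. In particular, the trials of one block fit into $t_0$ steps.

### 5.2 Estimation Analysis

**Lemma 5.2.** A trial at accuracy $u$ satisfies $Y\in[0,1]$, $\ \mathbb EY\ge\alpha\,\mathrm{OPT}-4u$, and $\mathbb P(Y>f(\Theta))\le H^{-4}$.

For the analysis, generate the trials of $B=\lceil1/u_1\rceil$ blocks in advance, independently of $\hat\jmath$. These blocks cover the horizon. They define $V_b$ and $G_b$ for every $b\le B$, whether or not block $b$ is executed.

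Let $U_j(y)$ be the probability that a fresh trial at accuracy $u_j$ scores more than $y$. The *good event* $\mathcal E$ has two parts:

- **(E1)** $U_j(V_b)\le3L/(b\,s_j)$ for all $j\le K$ and $b\le B$.
- **(E2)** Every trial in the first $\lfloor1/\tau\rfloor$ blocks has $Y\le f(\Theta)$.

**Lemma 5.3.** If $t_0\le T$, then $\mathbb P(\mathcal E)\ge1-1/T$.

### 5.3 Regret Analysis

**Theorem 5.4.** If $\mathcal A$ is resilient for $f$, then Algorithm 1 satisfies
$$\mathbb P\big(R_{\max}\le CKL^4\,T\rho_K\big)\ge\frac{1-1/T}{K}.$$

The proof uses (E1) to bound the mean score of a trial by a weighted sum of the observed improvements. By Lemma 5.2, this also bounds the unknown benchmark $\alpha\,\mathrm{OPT}$. When $\hat\jmath$ is the correct guess, the later improvements contribute little to the sum. If that guess is $1$, the first block has already come close to the benchmark. If it is larger, the committed action exceeds the benchmark by enough to repay all the exploration.

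A learner can also seek a good expectation and a high-probability bound together.

**Theorem 5.5.** Let $x\in[\rho,\rho_1]$, and define $y$ by $xy^{3+\beta}=\rho^{3+\beta}$. There is a learner that, whenever $\mathcal A$ is resilient for $f$, satisfies both
$$\max_i\mathbb ER_i\le CL^3\,Tx\qquad\text{and}\qquad\mathbb P\big(R_{\max}\le CL^3\,Ty\big)\ge1-1/T .$$

**Remark 5.6.** If $K=1$ and $m\le1/\rho_1$, then $m\le s_1$. Each agent can run $\lceil s_1/m\rceil\le2s_1/m$ trials alone within $2t_0$ steps, and then upload one action and one score. In this range, a single communication round suffices for high-probability regret $\tilde O(T\rho_1)$.

## 6 Lower Bounds from Submodular Maximization

In this section we assume $\min\{\psi,\delta\}\ge CL$ for a sufficiently large $C$. Appendix D constructs:

- a cardinality constraint $\mathbb S=\{S:|S|\le k\}$ on $n=O(L)$ arms;
- a class $\mathcal F$ of mean reward functions;
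- one algorithm $\mathcal A_0$ that is $(\alpha,\beta,\gamma,\psi,\delta)$-resilient for every $f\in\mathcal F$.

Rewards are Bernoulli. If $\alpha>1-1/e$, every $f\in\mathcal F$ is monotone and submodular. The learner may know $\mathcal F$ and $\mathcal A_0$, and may communicate and compute without limit. The proofs are in Appendix E.

**Theorem 6.1.** Let $K\ge1$ be an integer with $(4+\beta)^K\le\log_2(1/\rho)$, and let $\eta\in(0,1)$. For every learner there is an $f\in\mathcal F$ on which
$$\mathbb P\Big(R_{\rm avg}\le\frac{c\eta}{K}\,T\rho_K\Big)\le\frac1{K+1}+\eta+\rho .$$

The exponent arises as follows, ignoring constants. Suppose the learner has found an action that improves on the default by $J$. If nothing better can be found, it can afford to explore for only a fraction $J$ of the horizon. This pays for $(J/\rho)^{3+\beta}$ trials at accuracy $J$.

However, the benchmark might still lie about $J$ above that action. Resilience permits this if the offline algorithm finds a larger improvement $J'$ with probability $J/J'$. When $J'\ge J(J/\rho)^{3+\beta}$, the learner cannot tell the two situations apart within its budget. Starting from $\rho_K$, the map $J\mapsto J(J/\rho)^{3+\beta}$ reaches $1$ after $K$ iterations. This gives $K+1$ instances, and each amount of exploration suits at most one of them.

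**Theorem 6.2.** Let $x\in[\rho,1]$ and $\eta\in(0,1)$, and define $y$ by $xy^{3+\beta}=\rho^{3+\beta}$. Suppose a learner has $\mathbb ER_{\rm avg}\le Tx$ on every $f\in\mathcal F$. Then on some $f\in\mathcal F$,
$$\mathbb P\big(R_i\ge c\eta\,Ty\ \text{ for every agent }i\big)\ge1-\eta-\rho .$$

This matches Theorem 5.5 up to logarithmic factors. Taking $x=\tilde O(\rho)$ gives the last row of Table 1.

**Corollary 6.3.** Assume (1). Fix $K\ge1$ and $q\in(\frac1{K+1},\frac1K)$. For all sufficiently small $\rho$,
$$\Omega(T\rho_K)\le R^\star_q\le O(L^4\,T\rho_K),$$
with constants that depend only on $\alpha$, $\beta$ and $q$.

**Corollary 6.4.** Assume (1), and let $T\to\infty$ with $\psi\delta^2\le T^{1-\Omega(1)}$. For every fixed $A\ge5$, the supremum of the confidences with which $L^AT\rho$ is achievable equals
$$(1+o(1))\,\frac{\log(4+\beta)}{\log\log T}.$$

**Remark 6.5.** The phenomenon needs both $\alpha<1$ and a randomized subroutine. For $\alpha=1$, Markov's inequality applies. A deterministic subroutine meets its guarantee whenever its estimates are accurate. Our lower bounds show what resilience alone can guarantee. They do not rule out better bounds for a particular subroutine or for a class with more structure.

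## Conclusion

The expected-regret guarantee of the federated offline-to-online reduction cannot be upgraded to any constant confidence without a polynomial loss. We have determined that loss and shown that it changes exactly at the confidence levels $1/2,1/3,1/4,\dots$. The logarithmic factors, and the behavior at the jump points themselves, remain open.

## A Time and Communication Analysis

Condition (1) gives
$$\rho T=\frac{\psi\delta^2}{m\rho^{2+\beta}}\ge\psi\rho^{-\beta}\ge1. \tag{2}$$
For $u\in[\rho,1/e]$, we have $N(u)\le L\psi u^{-\beta}$ and $r(u)\le3L\delta^2/u^2$.

The accuracies of Algorithm 1 satisfy $\rho\le u_1=\rho_K<\dots<u_K=\rho_1\le1/e$ and $u_{K+1}=1$. They also satisfy $u_{j+1}/\rho=(u_j/\rho)^{4+\beta}$, so
$$\frac{w_{j+1}}{w_j^2}=\frac{u_1u_j^{2+\beta}}{\rho^{3+\beta}}\ge1. \tag{3}$$

**Proof of Lemma 5.1.** The server advances all $s$ trials together, one query per round, and uses a final round for the scores. A round needs at most $s\,r(u)$ plays, which are divided evenly among the agents. The number of steps is at most
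$$(N(u)+1)\Big(\frac{s\,r(u)}m+1\Big)\le2L\psi u^{-\beta}\Big(\frac{3Ls\delta^2}{mu^2}+1\Big).$$
Substituting $\psi\delta^2/m=T\rho^{3+\beta}$ and using (2) gives the stated bound.

By (3), $s_j\le65L^2u_1u_j^{2+\beta}\rho^{-3-\beta}$. Each of the $K$ accuracies therefore needs at most $390L^4u_1T+2L\rho T\le400L^4u_1T$ steps per block. ∎

## B Estimation Analysis

**Proof of Lemma 5.2.** The range of $Y$ is clear. By Hoeffding's inequality, an average of $r(u)$ plays errs by more than $u/\delta$ with probability at most $2e^{-4L}\le H^{-4}$. Since $u/\delta\le u$, this proves the last claim.

For the mean, draw in advance the answer $\hat f(S)$ that each action would receive, independently across actions. Let $\bar f(S)=\hat f(S)$ if this answer errs by at most $u/\delta$, and let $\bar f(S)=f(S)$ otherwise. The oracle $\bar f$ is independent of the algorithm's randomness. By resilience, a run on $\bar f$ has expected value at least $\alpha\,\mathrm{OPT}-2u$.

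The runs on $\hat f$ and $\bar f$ coincide unless an inaccurate entry is queried. Each newly queried entry is independent of the past. By (2), the runs therefore differ with probability at most $N(u)H^{-4}\le L\rho TH^{-4}\le u$. Hence $\mathbb Ef(\Theta)\ge\alpha\,\mathrm{OPT}-3u$. Finally, $\mathbb EY\ge\mathbb Ef(\Theta)-u$. ∎

**Proof of Lemma 5.3.** Any real random variable $Y$ with tail function $U(y)=\mathbb P(Y>y)$ satisfies $\mathbb P(U(Y)>z)\le1-z$ for $z\in[0,1]$. The value $V_b$ is at least the maximum of $bs_j$ independent scores at accuracy $u_j$, and $U_j$ is nonincreasing. Thus $\mathbb P(U_j(V_b)>z)\le e^{-zbs_j}$ for all $z\ge0$.

Each inequality in (E1) therefore fails with probability at most $e^{-3L}$. By (2), $B\le T$ and $K\le t_0\le T$. So (E1) fails with probability at most $T^2e^{-3L}\le1/(27T)$.

At most $H$ trials fit into the horizon, so (E2) fails with probability at most $H^{-3}$. The two bounds sum to at most $1/T$. ∎

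## C Regret Analysis

We first prove Theorem 5.4. If $t_0>T$, it follows from $R_{\max}\le T$. Assume $t_0\le T$.

### C.1 Regret under the Good Event

Fix trials for which $\mathcal E$ holds. We exhibit one value of $\hat\jmath$ for which $R_{\max}\le3t_0$.

**Bounding the benchmark.** Fix any $j\le K$. By Lemma 5.2,
$$\alpha\,\mathrm{OPT}-4u_j\le\int_0^1U_j(y)\,dy\le V_1+\sum_{b=1}^{B-1}(V_{b+1}-V_b)\,U_j(V_b)+(1-V_B)\,U_j(V_B).$$
Summation by parts, with $G_1=0$, gives
$$\sum_{b=1}^{B-1}\frac{G_{b+1}-G_b}{b}+\frac{1-V_B}B=\sum_{b=2}^B\frac{G_b}{b(b-1)}+\frac{1-V_1}B .$$
Since $1/B\le u_1\le\tau$, (E1) yields
$$\alpha\,\mathrm{OPT}-V_1\le4u_j+\frac{3L}{s_j}\Big(\tau+\sum_{b=2}^B\frac{G_b}{b(b-1)}\Big). \tag{4}$$

**Choosing the guess.** Let $b^*$ be the last block $b\le B$ with $G_b\ge4\tau b$, and put $b^*=1$ if there is none. Since $G_b\le1$, we have $b^*<1/u_1=w_{K+1}$, and hence $b^*<B$. Maximality gives
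$$G_{b^*}\le G_{b^*+1}<4\tau(b^*+1)\le8\tau b^* .$$

Choose the index $j\le K$ with $w_j\le b^*<w_{j+1}$, and let $\hat b$ be the block at which the algorithm stops when $\hat\jmath=j$. If $j=1$, then $\hat b=1$. If $j\ge2$, then $b^*>1$ and $b^*$ passes the stopping test, so $\hat b\le b^*\le1/(4\tau)$. In both cases,
$$w_j\le\hat b\le b^*\qquad\text{and}\qquad G_{\hat b}\le8\tau\hat b .$$

**Bounding the sum.** We split the sum in (4) into three ranges.

- The terms with $b\le\hat b$ total at most $G_{\hat b}\le8\tau\hat b$.
- The terms with $\hat b<b\le b^*$ total at most $G_{b^*}/\hat b\le8\tau w_{j+1}/\hat b\le8\tau\hat b\,w_{j+1}/w_j^2$.
- The terms with $b>b^*$ total at most $4\tau\sum_{b=2}^B\frac1{b-1}\le4\tau L$.

By (3), the parenthesis in (4) is at most $21L\tau\hat b\,w_{j+1}/w_j^2$. The choice of $s_j$ makes the last term of (4) at most $\tau\hat b$. Also, $4u_j=4u_1w_j\le\tau\hat b$. Therefore
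$$\alpha\,\mathrm{OPT}-V_1\le2\tau\hat b. \tag{5}$$

**Bounding the total regret.** By (E2), the committed action has mean at least $V_1+G_{\hat b}$. If $j=1$, then (5) gives $R_{\max}\le t_0+2\tau T=3t_0$. If $j\ge2$, then $G_{\hat b}\ge4\tau\hat b$ and $\tau\hat b\le1/4$, so
$$R_{\max}\le\tau\hat b\,T-(1-\tau\hat b)\,T\cdot2\tau\hat b\le0 .$$

### C.2 Probability of Success

The index $j$ chosen above is a function of the trials, and $\hat\jmath$ is independent of them. The probability that $\mathcal E$ holds and $\hat\jmath=j$ is therefore $\mathbb P(\mathcal E)/K$. By (2), $t_0\le401KL^4T\rho_K$. Lemma 5.3 completes the proof of Theorem 5.4. ∎

### C.3 Proof of Theorem 5.5

The assumptions give $x\le y\le\rho^{2/3}\le1/e$. Run one trial at accuracy $x$ and $\lceil2L/y\rceil\le3L/y$ trials at accuracy $y$. Then commit to the output with the highest score.

By Lemma 5.1, the trials take at most $8L^2xT+20L^3xT$ steps. Pad the exploration to $t_1=\lfloor28L^3xT\rfloor$ steps. If $t_1\ge T$, both claims are immediate, so assume $t_1<T$.

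Except with probability $H^{-3}$, no score exceeds the mean of its action. The highest score is at least the score of the trial at accuracy $x$. Lemma 5.2 thus gives $\mathbb ER_i\le t_1+T(4x+H^{-3})\le CL^3Tx$.

A score $Y\in[0,1]$ at accuracy $y$ has mean at least $\alpha\,\mathrm{OPT}-4y$. Hence $\mathbb P(Y\ge\alpha\,\mathrm{OPT}-5y)\ge y$. All the trials at this accuracy miss the threshold with probability at most $e^{-2L}$. So $R_{\max}\le t_1+5yT$, except with probability $e^{-2L}+H^{-3}\le1/T$. ∎

## D Construction of the Hard Instances

Let $a\ge2$ be an integer, chosen below as a function of $\alpha$. Set
$$\ell=\lceil3L\rceil,\qquad k=a\ell,\qquad n=8ak,\qquad\mathbb S=\{S:|S|\le k\}.$$
The assumption $\min\{\psi,\delta\}\ge CL$ is used only to ensure $\psi\ge3n$ and $\delta\ge k$.

An action $S$ *hits* a $k$-set $O$ if $|S\cap O|>\ell$. A fixed action hits a uniformly random $k$-set with probability at most
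$$\binom k\ell\Big(\frac kn\Big)^\ell\le\Big(\frac e8\Big)^\ell\le e^{-\ell}\le H^{-3}. \tag{6}$$

### D.1 Hidden Sets

**Lemma D.1.** There are $a$ and $\kappa_0\in[0,\alpha)$, depending only on $\alpha$, a nondecreasing function $g\ge0$, and functions $F_O:2^\Omega\to[0,1]$ indexed by the $k$-sets $O$, such that:

1. $F_O(S)\ge g(|S|)$, with equality if $|S\cap O|\le\ell$;
2. $F_O(O)=1$ and $\kappa:=g(k)\le\kappa_0$;
3. if $\alpha>1-1/e$, then $g(|S|)$ and every $F_O$ are monotone and submodular.

*Proof.* If $\alpha\le1-1/e$, take $a=2$, $g=0$, $\kappa_0=0$ and $F_O(S)=\mathbf 1\{S=O\}$.

Otherwise, choose $a\ge3$ with $\kappa_0:=1-e^{-a/(a-2)}<\alpha$. Put $k'=k-\ell$, $\sigma=1-1/k'$ and $e_S=\max\{|S\cap O|-\ell,0\}$. Define
$$g(s)=1-\sigma^s,\qquad F_O(S)=1-\sigma^{|S|-e_S}\Big(1-\frac{e_S}{k'}\Big).$$
Item 1 follows from Bernoulli's inequality $\sigma^{e_S}\ge1-e_S/k'$. Item 2 follows from $e_O=k'$ and $\sigma^k\ge e^{-k/(k'-1)}\ge e^{-a/(a-2)}$.

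Adding an arm of $O$ to $S$ increases $F_O$ by $\sigma^{|S|-e_S}/k'$. Adding any other arm increases it by $\sigma^{|S|-e_S}(1-e_S/k')/k'$. Both $e_S$ and $|S|-e_S$ are nondecreasing under inclusion, so these marginals are nonnegative and nonincreasing. The function $g$ is increasing and concave. This proves item 3. ∎

### D.2 Probes

Let $\omega=(\alpha-\kappa_0)/4$. Define $\chi(0)=0$ and
$$\chi(s)-\chi(s-1)=\frac{\omega}{4k}\times\begin{cases}4&s<\ell,\\3&s=\ell,\\2&s=\ell+1,\\1&\ell+1<s\le k,\\0&s>k.\end{cases}$$
The *baseline* reward is $\chi(|S|)+\frac12g(|S|)$. Write $v$ for its value on sets of size $k$, and $p$ for its value on sets of size $\ell$. We call the sets of size $\ell$ *probes*. The increments above give
$$\frac\omega4\le v\le\omega+\frac{\kappa_0}2\le\frac34,\qquad p\ge\frac\omega{2a},\qquad p+\frac\omega{4k}\le v-\frac\omega8. \tag{7}$$

There are $\binom n\ell\ge(8a^2)^\ell\ge3^\ell(n+1)$ probes. Fix $M=3^\ell$ disjoint collections of $n+1$ probes each, called *boxes*. In every box, one probe is designated as the *flag*. The other $n$ are *cells*, labelled by the arms.

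### D.3 The Class $\mathcal F$

Let $c_0=(1-\alpha)\omega/16$. A *ladder* is a sequence $(\Delta_j,J_j)_{j=1}^D$ with
$$0<2\Delta_j\le J_j,\qquad4J_j\le\Delta_{j+1},\qquad J_D\le c_0 .$$
Both coordinates grow by a factor of at least $8$ at each level. Put $\Delta_0=0$, and for $j\ge1$ let
$$h_j=\frac{4\Delta_j}\delta\le\frac\omega{4k},\qquad\pi_j=\frac{4\Delta_j^{1+\beta}}{v^\beta\psi J_j}\le1 .$$
The *hidden data* are $k$-sets $O_0,O_1,\dots,O_D$ and, for each $j\ge1$, a collection $X_j$ of $\lceil\pi_jM\rceil$ boxes.

Fix a depth $d\in\{0,\dots,D\}$. For a box in $X_1\cup\dots\cup X_d$, let $j\le d$ be the largest index such that $X_j$ contains it. The function $\mathrm{clue}_d$ equals $h_j$ on the flag of this box and on its cells labelled by arms of $O_j$. It is zero on all other sets. Define
$$\tilde f_d(S)=\chi(|S|)+\tfrac12g(|S|)+\mathrm{clue}_d(S)+\sum_{j=1}^d\frac{J_j}{1-\kappa}\big(F_{O_j}(S)-g(|S|)\big),$$
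$$f_d(S)=\tilde f_d(S)+\lambda\big(F_{O_0}(S)-g(|S|)\big).$$
Thus $O_j$ offers an improvement of $J_j$, and the boxes in $X_j$ encode its location. No clue points to $O_0$, whose only role is to set the benchmark.

**Lemma D.2.** There is a $\lambda\in[0,\frac12-\frac\omega8]$ for which $f_d$ has
$$\alpha\,\mathrm{OPT}=v+\Delta_d. \tag{8}$$
The functions $f_d$ and $\tilde f_d$ take values in $[0,1]$. If $\alpha>1-1/e$, they are monotone and submodular.

*Proof.* The weights $J_j/(1-\kappa)$ sum to at most $2c_0/(1-\alpha)=\omega/8$. For every $\lambda$ in the stated interval, $f_d$ is therefore $\chi+\mathrm{clue}_d$ plus a nonnegative combination of $g$ and the $F_{O_j}$ with total weight $1/2$.

Measure the marginals of $\chi+\mathrm{clue}_d$ in units of $\omega/(4k)$. They equal $4$ when the resulting set has size below $\ell$. They lie in $[3,4]$ at size $\ell$ and in $[1,2]$ at size $\ell+1$. After that they equal $1$, and then $0$. So this function is monotone, submodular, and bounded by $\chi(k)\le\omega$. With Lemma D.1, this proves the last two claims.

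The same decomposition shows that every action satisfies
$$\tilde f_d(S)\le v+\sum_{1\le j\le d:\ S\text{ hits }O_j}J_j. \tag{9}$$
At $\lambda=0$, this gives $\alpha\,\mathrm{OPT}\le\alpha(v+2c_0)\le v$. At $\lambda=\frac12-\frac\omega8$, we have $f_d(O_0)\ge\lambda$, so (7) gives
$$\alpha\,\mathrm{OPT}-v\ge\frac\alpha2-\frac\omega8-\omega-\frac{\kappa_0}2=\frac{7\omega}8\ge\Delta_d .$$
The optimum is continuous in $\lambda$, so an intermediate value satisfies (8). ∎

Fix such a $\lambda$ for each ladder, depth and choice of hidden data. The class $\mathcal F$ consists of all the resulting functions $f_d$.

### D.4 The Offline Algorithm

The algorithm $\mathcal A_0(\epsilon)$ samples $s=\lceil\psi\epsilon^{-\beta}/2\rceil$ boxes uniformly with replacement and queries their flags. It selects a box with the largest answer and queries its $n$ cells. It returns the labels of the $k$ cells with the largest answers. It uses no knowledge of the ladder, the depth or the hidden data.

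**Lemma D.3.** $\mathcal A_0$ is $(\alpha,\beta,\gamma,\psi,\delta)$-resilient for every $f_d\in\mathcal F$.

*Proof.* Since $\psi\ge3n$, the algorithm makes $s+n\le\psi\epsilon^{-\beta}\le N(\epsilon)$ queries. Its output has size $k$, and hence value at least $v$. By (8), this suffices if $\epsilon\,\mathrm{OPT}+\delta\xi\ge\Delta_d$, and in particular if $d=0$.

Otherwise, $\epsilon<\Delta_d/v$ and $\xi<h_d/4$. The first inequality gives $s\pi_d\ge2\Delta_d/J_d$. The algorithm therefore samples a box of $X_d$ with probability at least
$$1-e^{-2\Delta_d/J_d}\ge\Delta_d/J_d,$$
where we used $2\Delta_d\le J_d$.

Flags in $X_d$ have value $p+h_d$, and all other flags have value at most $p+h_d/8$. Since $\xi<h_d/4$, the algorithm selects a box of $X_d$ whenever it samples one. The cells of that box have value $p+h_d$ for labels in $O_d$ and value $p$ otherwise, so the output is $O_d$. As $f_d(O_d)\ge v+J_d$, the expected value is at least $v+\Delta_d=\alpha\,\mathrm{OPT}$. ∎

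## E Proofs of the Lower Bounds

We regard the learner as one decision maker that makes $H$ plays in sequence and sees all earlier outcomes. This includes every federated learner.

Fix a ladder and draw the components of the hidden data independently and uniformly. Let $\mathbb P_d$ be the joint law of the hidden data, the learner's random seed and the transcript when the means are $f_d$. Let $\mathbb Q_d$ be the corresponding law for $\tilde f_d$. Let $Z$ be the total number of plays of probes, and let $\mathsf{Hit}_j$ be the event that some play hits $O_j$.

We use two standard facts. First, if two environments differ only on some family of actions, their laws agree on every event on which no action of that family is played. Second, the relative entropy between two transcript laws is the sum, over actions, of the expected number of plays in the first environment times the relative entropy between the two reward distributions (Lattimore and Szepesvári, 2020, Lemma 15.1).

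### E.1 Indistinguishability

If $j=0$ or $j>d$, then under $\mathbb Q_d$ the transcript is independent of $O_j$. By (6) and the first fact,
$$\mathbb Q_d(\mathsf{Hit}_j)\le H^{-2}\ \text{ for these }j,\qquad\mathbb P_d(E)=\mathbb Q_d(E)\ \text{ for all }E\subseteq\mathsf{Hit}_0^c. \tag{10}$$
In particular, $\mathbb P_d(\mathsf{Hit}_0)\le H^{-2}$.

**Lemma E.1.** For every $j\ge1$, $z>0$ and event $E\subseteq\{Z\le zH\}$,
$$|\mathbb Q_{j-1}(E)-\mathbb Q_j(E)|\le\frac2H+\sqrt{C_1\,\frac z{J_j}\Big(\frac{\Delta_j}\rho\Big)^{3+\beta}} .$$

*Proof.* Halt the learner just before its number of probe plays would exceed $zH$, and fill the remaining plays with the empty set. In every environment, $E$ corresponds to an event of the same probability in this halted experiment. It suffices to bound the total variation distance between the halted laws.

We pass from $\tilde f_{j-1}$ to $\tilde f_j$ in two steps. First add the term containing $F_{O_j}$, and call the resulting law $\mathbb Q'$. This changes only actions that hit $O_j$. Before the change, the transcript is independent of $O_j$. By (6), this step costs at most $H^{-2}$ in total variation.

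Next replace $\mathrm{clue}_{j-1}$ by $\mathrm{clue}_j$. This changes only probes in boxes of $X_j$, where both means lie in $[p,p+h_j]$. Bernoulli distributions satisfy
$$\mathrm{KL}\big(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(\mu')\big)\le\frac{(\mu-\mu')^2}{\mu'(1-\mu')},$$
so by (7) each such play contributes at most $8ah_j^2/\omega$.

Under $\mathbb Q'$, the transcript is independent of $X_j$. The expected number of plays in boxes of $X_j$ is therefore at most $zH\pi_j+H/M$. Apply the second fact conditionally on the hidden data, average, and use Pinsker's inequality. This step costs at most
$$\sqrt{\frac{4a}\omega\,h_j^2\Big(zH\pi_j+\frac HM\Big)}\le\sqrt{\frac{256a}{\omega v^\beta}\cdot\frac z{J_j}\Big(\frac{\Delta_j}\rho\Big)^{3+\beta}}+\frac1H .$$
Here we used $4ah_j^2/\omega\le1$ and $M\ge H^3$. Since $v\ge\omega/4$, the lemma follows. ∎

### E.2 The Cost of Exploring and of Missing

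Suppose the means are $f_d$. On $\mathsf{Hit}_0^c$, every played action satisfies $f_d(S)=\tilde f_d(S)$. By (7), a probe has value at most $v-\omega/8$. Combining this with (8) and (9) gives
$$\frac{R_{\rm avg}}T\ge\frac\omega8\cdot\frac ZH-\sum_{j=1}^dJ_j\qquad\text{on }\mathsf{Hit}_0^c. \tag{11}$$
If $d\ge1$, then (8) and (9) also give, for every agent $i$,
$$\frac{R_i}T\ge\Delta_d-\sum_{j=1}^{d-1}J_j\ge\frac{\Delta_d}2\qquad\text{on }\mathsf{Hit}_0^c\cap\mathsf{Hit}_d^c. \tag{12}$$

### E.3 Proof of Theorem 6.1

**The ladder.** Let $\nu=c\eta/K$, where $c\le c_0$ is sufficiently small. Define
$$J_j=\nu\rho\Big(\frac{c_0}{\nu\rho}\Big)^{(4+\beta)^{j-K}}\quad(0\le j\le K),\qquad\Delta_j=4J_{j-1}\quad(1\le j\le K).$$
Then $J_K=c_0$ and $J_0\ge\nu\rho_K$. The assumption on $K$ gives $\rho_K\ge2\rho$, so
$$\frac{J_j}{J_{j-1}}=\Big(\frac{J_{j-1}}{\nu\rho}\Big)^{3+\beta}\ge8. \tag{13}$$
Hence $(\Delta_j,J_j)_{j=1}^K$ is a ladder.

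Put $z_d=16J_d/\omega$ for $0\le d\le K$. By Lemma E.1 and (13), every event $E\subseteq\{Z\le z_{j-1}H\}$ satisfies
$$|\mathbb Q_{j-1}(E)-\mathbb Q_j(E)|\le\varepsilon:=\frac2H+\sqrt{C_2\,\nu^{3+\beta}}. \tag{14}$$

**Disjoint amounts of exploration.** Define the disjoint events
$$E_0=\{Z\le z_0H\},\qquad E_d=\{z_{d-1}H<Z\le z_dH\}\quad(1\le d\le K).$$
Let $W_d$ be the event that $R_{\rm avg}\le TJ_0$ when the means are $f_d$. On $W_d\cap\mathsf{Hit}_0^c$, inequality (11) and $\sum_{j=0}^dJ_j\le2J_d$ force $Z\le z_dH$. If $d\ge1$, then (12) also forces $\mathsf{Hit}_d$, because $\Delta_d/2>J_0$.

For $d\ge1$, it follows from (10) that
$$\mathbb P_d(W_d)\le H^{-2}+\mathbb Q_d\big(\mathsf{Hit}_d\cap\{Z\le z_{d-1}H\}\big)+\mathbb Q_d(E_d).$$
By (14) and (10), the middle term is at most $\mathbb Q_{d-1}(\mathsf{Hit}_d)+\varepsilon\le H^{-2}+\varepsilon$. For $d=0$, the same inequality holds without the middle term.

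Applying (14) for $j=d+1,\dots,K$ gives $\mathbb Q_d(E_d)\le\mathbb Q_K(E_d)+(K-d)\varepsilon$. Since $2H^{-2}\le\varepsilon$, we obtain
$$\mathbb P_d(W_d)\le\mathbb Q_K(E_d)+(K+1)\varepsilon\qquad(0\le d\le K).$$

**Choosing the instance.** The events $E_d$ are disjoint, so some $d$ has $\mathbb Q_K(E_d)\le1/(K+1)$. For sufficiently small $c$, we have $(K+1)\sqrt{C_2\nu^{3+\beta}}\le\eta$. Also $K+1\le1/\rho$, so $2(K+1)/H\le2\rho^2\le\rho$. Thus
$$\mathbb P_d(W_d)\le\frac1{K+1}+\eta+\rho .$$
This probability is an average over the hidden data, so the bound holds for some fixed $f_d\in\mathcal F$. Since $J_0\ge\nu\rho_K$, the theorem follows. ∎

### E.4 Proof of Theorem 6.2

Note that $y\le1$. Use the one-level ladder with $J_1=c_0$ and $\Delta_1=2c\eta y$, where $c\le c_0/4$ is sufficiently small.

At depth $0$, inequality (11) holds outside $\mathsf{Hit}_0$, and $R_{\rm avg}\ge-T$ always. The assumed bound on the expected regret and (10) give
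$$\mathbb E_{\mathbb Q_0}\Big[\frac ZH\,\mathbf 1_{\mathsf{Hit}_0^c}\Big]\le\frac8\omega\,(x+H^{-2})\le\frac{16x}\omega .$$
Let $z=32x/(\omega\eta)$ and $E=\{Z\le zH\}\cap\mathsf{Hit}_0^c\cap\mathsf{Hit}_1^c$. By Markov's inequality and (10),
$$\mathbb Q_0(E)\ge1-\eta/2-2H^{-2}.$$

Since $x(y/\rho)^{3+\beta}=1$, the square root in Lemma E.1 is at most $\sqrt{C_3(2c\eta)^{3+\beta}/\eta}$. This is at most $\eta/2$ for sufficiently small $c$. Therefore
$$\mathbb P_1(E)=\mathbb Q_1(E)\ge1-\eta-4/H\ge1-\eta-\rho .$$
On $E$, inequality (12) gives $R_i\ge c\eta Ty$ for every agent. Averaging over the hidden data yields a fixed instance with this property. ∎

### E.5 Proofs of the Corollaries

**Corollary 6.3.** By (2), $T\ge1/\rho$. For sufficiently small $\rho$, we have $(1-1/T)/K\ge q$, and Theorem 5.4 gives the upper bound.

For the lower bound, apply Theorem 6.1 with $\eta=\frac12\big(q-\frac1{K+1}\big)$. Its probability bound is strictly less than $q$ once $\rho<\eta$, and $R_{\max}\ge R_{\rm avg}$. ∎

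**Corollary 6.4.** By (1), $m$ is at most polynomial in $T$. Both $L$ and $\Lambda:=\log(1/\rho)$ are therefore $\Theta(\log T)$.

Apply Theorem 5.4 with $K=\lceil\log_{4+\beta}\Lambda\rceil$. Then $\rho_K\le e\rho$, so for large $T$ the level $L^5T\rho$ is achievable with confidence $(1-o(1))/K$.

Apply Theorem 6.1 with $K=\lfloor\log_{4+\beta}(\Lambda/\log^2\Lambda)\rfloor$ and $\eta=K^{-2}$. Then $\rho_K/\rho\ge\exp(\log^2\Lambda)$, which eventually exceeds $K^3L^A/c$. Hence the level $L^AT\rho$ is not achievable with confidence above $\frac1{K+1}+K^{-2}+\rho=(1+o(1))/K$.

Both choices of $K$ equal $(1+o(1))\log\log T/\log(4+\beta)$. ∎
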